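# Exact Minimax Accuracy of Fixed Designs for the Peak of a Concave Response Surface as the Number of Factors Grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately $n$ runs, planned in advance and observed with Gaussian errors, can locate the peak of a response surface in $m$ factors. Suppose that the peak lies in the unit ball and that the curvature lies between fixed positive bounds with ratio $\kappa>1$. As $m\to\infty$, uniformly in $n\ge m^6$, the smallest confidence radius attainable by any design and estimator is asymptotic to
$$\frac{\lambda s}{\sqrt{1+\lambda^2s^2}},\qquad s=n^{-1/(m+4)},\qquad \lambda=\frac{\kappa-1}{2\sqrt\kappa}.$$
In particular, one step of steepest ascent remains asymptotically optimal until the design is exponentially large. If $n\to\infty$ first and then $m\to\infty$, a kernel estimate attains the optimal constant without knowledge of the curvature or the error variance. We also treat surfaces whose third derivatives are bounded by a constant smaller than the curvature at the center. For these, a quadratic fitted to a design of polynomial size is asymptotically minimax among all designs of subexponential size in the ball. For concave surfaces with Lipschitz gradient, which may have ridges, we find the exact limiting loss of response for designs of size between $m^6$ and exponential in $m$.

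**Key Words:** Response surface, optimal design, exact minimax constant, steepest ascent, kernel method, high dimension

## 1. Introduction

A response surface experiment is usually run to find the factor settings at which the mean response is largest. The classical method fits a polynomial of first or second order (Box and Wilson, 1951). Facer and Müller (2003), extending Müller (1985), argued that such models are too rigid. They maximized a kernel estimate computed from a fixed design and derived asymptotic confidence regions for the peak, under conditions that restrict the number $m$ of factors.

Their proposal raises three questions. How accurately can $n$ runs that are fixed in advance locate the peak? Where should the runs be placed? And how many runs does a nonparametric method need before it improves on a polynomial fit?

For fixed $m$ the optimal rate is known. It is $n^{-(\beta-1)/(2\beta+m)}$ for strongly concave surfaces of smoothness $\beta$; see Tsybakov (1990) and Akhavan et al. (2024) for random designs, and Loginov et al. (2026) for a lower bound over all one-stage designs. The upper and lower bounds differ by unspecified factors that depend on $m$ and on the class. They therefore do not identify a best design, and they do not compare methods when $n^{-1/m}$ is not small. The local theory of Cai et al. (2024) concerns one factor and also holds up to constants.

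Exact constants are known in a different setting, where exact gradients are requested one at a time (Kim and Fessler, 2016; Drori, 2017; Drori and Taylor, 2022). For many simultaneous requests, Nemirovski (1994) and Diakonikolas and Guzmán (2020) gave lower bounds on the order of the number of stages.

We answer the three questions exactly in the limit $m\to\infty$, for surfaces whose curvature lies between two positive bounds. For a peak in the unit ball, one formula gives the minimax confidence radius at every sample size $n\ge m^6$. At one end it equals the error of a single gradient step. At the other it gives the constant in the rate $n^{-1/(m+4)}$. To our knowledge, neither that constant nor the curve between the two ends was known.

Several ingredients are borrowed. Covering designs appear in Sukharev (1971) and Johnson et al. (1990). Estimation by the center of the set of possible answers is standard in optimal recovery (Traub et al., 1988). Drori (2017) and Drori and Taylor (2022) built least favorable functions from extension theorems, and the use of random directions to hide a feature from many points goes back to Nemirovski (1994). The main new ingredient is Lemma A.1. It gives many surfaces that coincide outside an ellipsoid and whose peaks are exactly as dispersed as the upper bound allows.

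Section 2 states the model and three known results. Section 3 contains the optimal design, the main theorem and the efficiency of the kernel estimate. Section 4 treats polynomial models and ridge systems, and section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Preliminaries

We observe
$$y_i=g(x_i)+\sigma Z_i,\qquad i=1,\dots,n, \tag{2.1}$$
under the following assumptions.

(M1) The $Z_i$ are independent standard normal, and $\sigma>0$.

(M2) The points $x_i\in\mathbb R^m$ are chosen before any response is seen. They may be repeated, and they may be random, independently of the $Z_i$.

Write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball and $e_1,\dots,e_m$ for the coordinate vectors. For $0\le\mu<L$ put $a=(L+\mu)/2$ and $b=(L-\mu)/2$. Let $\mathcal G(\mu,L)$ consist of the differentiable $g:\mathbb R^m\to\mathbb R$ with
$$\|\nabla g(y)-\nabla g(x)+a(y-x)\|\le b\|y-x\|\quad\text{for all }x,y. \tag{2.2}$$
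For twice differentiable $g$, this says that the eigenvalues of $-\nabla^2g$ lie in $[\mu,L]$. The class $\mathcal G(0,L)$ consists of the concave functions with $L$-Lipschitz gradient.

(M3) $g\in\mathcal G(\mu,L)$, and $g$ has a maximizer $\theta$ in a given convex body $\Theta$.

When $\mu>0$ the maximizer is unique, and we set
$$\kappa=\frac L\mu,\qquad q=\frac ba=\frac{\kappa-1}{\kappa+1},\qquad \lambda=\frac{q}{\sqrt{1-q^2}}=\frac b{\sqrt{\mu L}}=\frac{\kappa-1}{2\sqrt\kappa}.$$
By (2.2), the steepest ascent step $T(x)=x+\nabla g(x)/a$ satisfies
$$\|T(x)-\theta\|\le q\|x-\theta\|. \tag{2.3}$$

Fix $\alpha\in(0,1)$. The *minimax radius* $\rho_n(\Theta)$ is the infimum of those $\rho$ for which some design with $n$ runs and some estimator $\hat\theta$ satisfy
$$P_g(\|\hat\theta-\theta\|\le\rho)\ge1-\alpha\quad\text{for every }g\text{ in (M3)}.$$
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\mu,L,\sigma,\alpha$ and may change from line to line. We write $\delta_m=m^{-1/2}\log m$.

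The first background result is an extension theorem. Part (a) is the theorem of Wells (1973), applied to $f-a\|x\|^2/2$. Both parts are proved in Azagra et al. (2018, Propositions 2.1 and 3.2, Theorems 2.4 and 3.4).

**Lemma 2.1** Let values $f(x)$ and vectors $D(x)$ be prescribed on an arbitrary subset of $\mathbb R^m$.

(a) They are the values and gradients of a function $f$ with $-f\in\mathcal G(\mu,L)$ if and only if, for all $x,y$ in the subset,
$$4b\left|f(y)-f(x)-\tfrac12\langle D(x)+D(y),y-x\rangle\right|\le b^2\|y-x\|^2-\|D(y)-D(x)-a(y-x)\|^2. \tag{2.4}$$

(b) They are the values and gradients of a convex function with 1-Lipschitz gradient if and only if, for all $x,y$ in the subset,
$$f(y)\ge f(x)+\langle D(x),y-x\rangle+\tfrac12\|D(y)-D(x)\|^2. \tag{2.5}$$

The second result is due to Rogers (1963).

**Lemma 2.2** For $m\ge9$ and $0<s\le1$, the ball $B$ can be covered by at most $C_0m^{5/2}s^{-m}$ balls of radius $s$, where $C_0$ is an absolute constant.

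The centers may be taken in $B$, by projecting them onto it.

The third result restates a standard fact: the center of the smallest ball containing a compact set lies in the convex hull of the points where the set touches the boundary of that ball.

**Lemma 2.3** Let the smallest ball containing a nonempty compact set $S$ have center $v$ and radius $\rho$. Then there is a random point $X\in S$ such that
$$E\|X-w\|^2=\rho^2+\|v-w\|^2\quad\text{for every }w\in\mathbb R^m.$$

## 3. Minimax Accuracy of the Peak Location Estimate

Throughout this section $\mu>0$. Define
$$s_n=n^{-1/(m+4)},\qquad \Phi(s)=\frac{\lambda s}{\sqrt{1+\lambda^2s^2}}.$$
The function $\Phi$ is increasing, $\Phi(s)/s$ is decreasing, and $\Phi(1)=q$.

Our design is a union of small first order designs. The *star* at a node $z$, with step $\ell$ and $N$ replicates, has $N$ runs at each of the $2m$ points $z\pm\ell e_j$. Let $\hat D(z)$ be the vector of central difference quotients of the mean responses. Central differences are exact for quadratics, so (2.2) gives
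$$\|E\hat D(z)-\nabla g(z)\|\le\frac{b\ell\sqrt m}2,\qquad \hat D(z)-E\hat D(z)\sim\mathcal N_m\Big(0,\frac{\sigma^2}{2N\ell^2}I\Big). \tag{3.1}$$
Put $\hat T(z)=z+\hat D(z)/a$.

For $\Theta=B$, let
$$s=\min\{1,m^{9/(m+4)}s_n\},\qquad t=(1+\lambda^2s^2)^{-1/2},\qquad r=(1+2/m)st.$$
If $s=1$, the only node is the origin. Otherwise cover $tB$ by balls of radius $st$ as in Lemma 2.2, and take as nodes a maximal $(r/m)$-separated subset of the centers. In both cases every point of $tB$ is within $r$ of a node. At each node place a star with $\ell=r/m$ and $N=\lceil m^{9/2}r^{-4}\rceil$.

The confidence region consists of the points that are compatible with (2.3):
$$S=\Big\{x\in B:\ \|\hat T(z)-x\|\le q\|z-x\|+\frac{r+\|z-x\|}{\sqrt m}\ \text{ for every node }z\Big\}. \tag{3.2}$$
The estimate $\hat\theta$ is the center of the smallest ball containing $S$, or $0$ if $S$ is empty. Our main result is that this procedure is asymptotically optimal.

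**Theorem 3.1** Assume (M1)–(M3) with $\Theta=B$ and $\mu>0$. There is a constant $C$ such that the following hold for all $m\ge C$.

(a) For every $n\ge1$, $\rho_n(B)\ge(1-C\delta_m)\Phi(s_n)$.

(b) For every $n\ge m^6$, the design above has at most $n$ runs, and $P_g(\theta\in S)\ge1-\alpha$ for every $g$ in (M3). The region $S$ always lies within distance $(1+C\delta_m)\Phi(s_n)$ of $\hat\theta$.

Consequently,
$$\sup_{n\ge m^6}\left|\frac{\rho_n(B)}{\Phi(n^{-1/(m+4)})}-1\right|\le C\,\frac{\log m}{\sqrt m}. \tag{3.3}$$

The formula has a geometric reading. If the possible peaks lie in $B$ and spread over a radius $\rho$, their center has norm at most $\sqrt{1-\rho^2}$. The design can place a node within about $r=s_n\sqrt{1-\rho^2}$ of that center. The step taken from this node forces $\rho\le q\sqrt{\rho^2+r^2}$, and solving for $\rho$ gives $\Phi(s_n)$. Part (a) shows that the remaining observations, and all other designs, offer no further gain.

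The number of runs needed for a given accuracy has a sharp transition at $q$.

**Corollary 3.1** Under the assumptions of Theorem 3.1, fix $\varepsilon>0$ and let $n_m(\varepsilon)$ be the smallest $n$ with $\rho_n(B)\le\varepsilon$.

(a) If $\varepsilon>q$, then $n_m(\varepsilon)=O(m^3)$. One star at the origin and one step of steepest ascent suffice.

(b) If $\varepsilon<q$, then
$$\lim_{m\to\infty}n_m(\varepsilon)^{1/m}=\frac{\kappa-1}{2\sqrt\kappa}\cdot\frac{\sqrt{1-\varepsilon^2}}{\varepsilon}>1.$$

For example, let $\kappa=4$. Any radius above $0.6$ needs only polynomially many runs, while the radius $0.3$ needs $(2.38\ldots+o(1))^m$ runs.

We next consider the classical regime, in which $n\to\infty$ first, for an arbitrary convex body $\Theta$. The following design condition is of the type used by Facer and Müller (2003).

(M4) A fixed compact set $\mathcal X$ contains $\Theta$ in its interior and has $\operatorname{vol}\mathcal X\le2\operatorname{vol}\Theta$. It is partitioned into measurable cells $A_i\ni x_i$ with $\max_i\operatorname{vol}A_i\le2\operatorname{vol}\mathcal X/n$ and $\max_i\operatorname{diam}A_i=O(n^{-1/m})$.

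Let $K$ be the probability density proportional to $(1-\|x\|^2)_+^3$, and let $K_h=h^{-m}K(\cdot/h)$. Define
$$h_n=\Big(\frac{\operatorname{vol}\Theta}{n\operatorname{vol}B}\Big)^{1/(m+4)},\qquad h=m^{8/(m+4)}h_n,\qquad \hat g(x)=\sum_{i=1}^ny_i\int_{A_i}K_h(x-w)\,dw.$$
Let $\tilde\theta$ maximize $\hat g$ over $\Theta$.

**Theorem 3.2** Assume (M1)–(M3) with $\mu>0$. There is a constant $C$ such that the following hold for every $m\ge C$ and every convex body $\Theta$.

(a) For all sufficiently large $n$, $\rho_n(\Theta)\ge(1-C\delta_m)\lambda h_n$.

(b) For any sequence of designs satisfying (M4) and all sufficiently large $n$,
$$\inf_{g\text{ in (M3)}}P_g\big(\|\tilde\theta-\theta\|\le(1+C\delta_m)\lambda h_n\big)\ge1-\alpha.$$

Thus a regular design and a kernel estimate attain the optimal constant as $m\to\infty$, with a bandwidth that does not involve $\mu$, $L$ or $\sigma$. For this bandwidth $nh^{m+4}$ is constant in $n$. It lies outside the normal limit theory of Facer and Müller (2003), which requires $nh^{m+4}/\log n\to\infty$ and more smoothness.

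## 4. Application: Polynomial Models and Ridge Systems

### 4.1 The Quadratic Model

For smoother surfaces, the natural competitor of a nonparametric method is the second order model. In the spirit of Box and Draper (1959) and Sacks and Ylvisaker (1978), we allow a bounded departure from a polynomial.

Fix an integer $p\ge2$ and constants $\mu>0$ and $0<M<(p-1)!\,\mu$. Let $\mathcal H_p$ consist of the $g\in C^{p+1}(B)$ with the following two properties:

- The derivative of order $p+1$ has operator norm at most $M$ on $B$.
- The Taylor polynomial $P$ of degree $p$ at the origin satisfies $-\nabla^2P\succeq\mu I$ on $B$.

For $p=2$, the second property concerns only the Hessian at the center. Every $g\in\mathcal H_p$ is strictly concave, because $\|\nabla^2g-\nabla^2P\|\le M/(p-1)!<\mu$. Let $\theta$ be its maximizer over $B$.

**Theorem 4.1** Assume (M1) and (M2), with design points in $B$, and let $m\to\infty$ with $p,\mu,M,\sigma,\alpha$ fixed.

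(a) There is a design of size polynomial in $m$ for which the maximizer $\hat\theta_P$ over $B$ of the least squares polynomial of degree $p$ satisfies
$$\|\hat\theta_P-\theta\|\le\frac M{p!\,\mu}+O(m^{-1/2})$$
with probability tending to one, uniformly over $\mathcal H_p$.

(b) For every $\varepsilon<M/(p!\,\mu)$ there is $c_\varepsilon>0$ such that, for large $m$, every design with $n\le e^{c_\varepsilon m}$ and every estimator satisfy
$$\inf_{g\in\mathcal H_p}P_g(\|\hat\theta-\theta\|\le\varepsilon)<1-\alpha.$$
This remains true if $\sigma=0$.

For $p=2$, the misspecified quadratic model misplaces the peak by at most $M/(2\mu)+o(1)$. No method lowers this worst case by any fixed amount without exponentially many runs.

### 4.2 Ridge Systems

If $\mu=0$, the surface may have a ridge and the peak need not be unique. A recommended setting $\hat x\in B$ is then judged by the response that it loses. Let $\Delta_n$ be the infimum of those $\Delta$ for which some design with $n$ runs and some $\hat x\in B$ satisfy
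$$P_g\big(g(\theta)-g(\hat x)\le\Delta\big)\ge1-\alpha\quad\text{for every }g\text{ in (M3)}.$$

**Theorem 4.2** Assume (M1)–(M3) with $\Theta=B$ and $\mu=0$. If $m\to\infty$, $n\ge m^6$ and $n^{-1/m}\to s\in(0,1]$, then
$$\Delta_n\to\frac{2Ls^2}{\big(s+\sqrt{s^2+8}\big)^2}.$$

At $s=1$ the limit is $L/8$. This is the known value for one exact gradient evaluation (Kim and Fessler, 2016; Drori, 2017).

## 5. Concluding Remarks

For large $m$, the minimax radius in Theorem 3.1 passes through three regimes. From polynomial to subexponential sample sizes it stays at the error $q$ of steepest ascent. At exponential sample sizes it follows $\Phi$. Beyond these it is $\lambda n^{-1/(m+4)}$ to first order. The error variance and the confidence level do not enter the leading term.

Theorem 4.1 shows a similar plateau for smoother surfaces, at the error of the polynomial model. With many factors, a worst case gain from nonparametric fitting therefore requires an exponentially large design or further stages of experimentation.

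The results are exact only as $m\to\infty$, and they concern the worst case over a class. They do not contradict the advantage of smoothing in the two-factor example of Facer and Müller (2003). We have not optimized the polynomial sample sizes or the remainder in (3.3). We have also not determined the exact radius for $\mathcal H_p$ at exponential sample sizes.

## Appendix

Subsection A.1 constructs the least favorable surfaces. The remaining subsections prove the results of sections 3 and 4 in order.

### A.1 Auxiliary Results

For $1\le k<m$ write $x=(u,\xi)\in\mathbb R^k\times\mathbb R^{m-k}$.

**Lemma A.1** Let $\mu>0$, $\varepsilon>0$ and $0<\eta<1$. Put
$$r=\frac\varepsilon\lambda\sqrt{1+2\kappa\eta},\qquad \mathcal E=\{(u,\xi):\ \|\xi\|^2+\tfrac\eta2\|u\|^2<r^2\}.$$
There are $g_0,\dots,g_k\in\mathcal G(\mu,L)$ such that, for $1\le j\le k$, the peak of $g_j$ is $\varepsilon e_j$, $g_j=g_0$ outside $\mathcal E$, and $|g_j-g_0|\le br^2$ everywhere.

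*Proof.* Let $b'=(1-\eta)b$ and
$$f_0(x)=\frac a2\|x\|^2-\frac{b'}2\sum_{i=1}^ku_i|u_i|.$$
Then $\nabla f_0(x)=ax-b'(|u_1|,\dots,|u_k|,0,\dots,0)$, so $-f_0\in\mathcal G(\mu,L)$. By homogeneity, $f_0(x)=\frac12\langle\nabla f_0(x),x\rangle$.

Since $\lambda^2\le\kappa/4$, the point $\varepsilon e_j$ lies in $\mathcal E$. Prescribe the values and gradients of $f_0$ outside $\mathcal E$, and the value $0$ and gradient $0$ at $\varepsilon e_j$. We need to check (2.4) only for $x=\varepsilon e_j$ and $y=(u,\xi)\notin\mathcal E$. Its left side is
$$2b\varepsilon\,\big|au_j-b'|u_j|\big|=2b\varepsilon\,(a|u_j|-b'u_j).$$
Since $a^2-b^2=\mu L$, its right side is
$$b^2\|\xi\|^2+(b^2-b'^2)\|u\|^2-2b^2\varepsilon u_j+2ab'\varepsilon|u_j|-\mu L\varepsilon^2.$$
We have $b^2-b'^2\ge\eta b^2$ and $a+b=L$. The right side minus the left side is therefore at least
$$b^2\|\xi\|^2+\eta b^2\|u\|^2-2\eta bL\varepsilon\|u\|-\mu L\varepsilon^2.$$
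Using $2bL\varepsilon\|u\|\le\frac12b^2\|u\|^2+2L^2\varepsilon^2$, this is at least
$$b^2r^2-\mu L\varepsilon^2(1+2\kappa\eta)=0.$$

Lemma 2.1(a) gives an extension $f_j$, whose minimizer is $\varepsilon e_j$. The difference $f_j-f_0$ has a $2b$-Lipschitz gradient, and it vanishes together with its gradient outside $\mathcal E$. Every point of $\mathcal E$ is within $r$ of the complement, so $|f_j-f_0|\le br^2$. Take $g_j=-f_j$. □

**Lemma A.2** Let $\theta_j=v+\varepsilon w_j$ for orthonormal $w_1,\dots,w_k$. Let the laws $P_1,\dots,P_k$ be within total variation distance $(1-\alpha)/2$ of a law $P_0$. If $P_j(\|\hat\theta-\theta_j\|\le\rho)\ge1-\alpha$ for $1\le j\le k$, then
$$\rho^2\ge\varepsilon^2\Big(1-\frac2{(1-\alpha)k}\Big).$$

*Proof.* Under $P_0$, the expected number of the $\theta_j$ within $\rho$ of $\hat\theta$ is at least $(1-\alpha)k/2$. Hence some ball of radius $\rho$ contains $J\ge(1-\alpha)k/2$ of them. Their mean squared distance from its center is at least that from their centroid, which is $\varepsilon^2(1-1/J)$. □

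**Lemma A.3** Let $\mu>0$, $m\ge4$, $k=\lceil\sqrt m\rceil$ and $r=(\varepsilon/\lambda)\sqrt{1+2\kappa/m}$. Let $V$ be a set of positive volume such that $v+\varepsilon e_j\in\Theta$ for all $v\in V$ and $j\le k$. If
$$n\,(2m)^{k/2}\,r^{m+4}\,\frac{\operatorname{vol}B}{\operatorname{vol}V}\le\frac{(1-\alpha)^2\sigma^2}{b^2}, \tag{A.1}$$
then $\rho_n(\Theta)\ge(1-Cm^{-1/2})\varepsilon$.

*Proof.* Apply Lemma A.1 with $\eta=1/m$, so that $\operatorname{vol}\mathcal E=(2m)^{k/2}r^m\operatorname{vol}B$. Fix any design, random or not. Averaging over $v\in V$ shows that, for some $v\in V$, the expected number of design points in $v+\mathcal E$ is at most $n\operatorname{vol}\mathcal E/\operatorname{vol}V$.

Let $P_j$ be the joint law of the design and the responses under $g_j(\cdot-v)$. By (A.1), its Kullback–Leibler divergence from $P_0$ is at most
$$\frac{n\operatorname{vol}\mathcal E}{\operatorname{vol}V}\cdot\frac{b^2r^4}{2\sigma^2}\le\frac{(1-\alpha)^2}2.$$
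Pinsker's inequality bounds the total variation distance by $(1-\alpha)/2$, and Lemma A.2 applies. □

### A.2 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1(a).* Let $s'=e^{-\delta_m}s_n$, $\varepsilon=\Phi(s')$ and $t'=\sqrt{1-\varepsilon^2}$, so that $\varepsilon/\lambda=s't'$. In Lemma A.3 take
$$V=\{v\in t'B:\ v_1\le0,\dots,v_k\le0\}.$$
For $v\in V$ we have $\|v+\varepsilon e_j\|^2\le t'^2+\varepsilon^2=1$. Also $\operatorname{vol}V=2^{-k}t'^m\operatorname{vol}B$. The left side of (A.1) is therefore
$$(8m)^{k/2}\,n\,s'^{\,m+4}\,t'^4\,(1+2\kappa/m)^{(m+4)/2}\le C(8m)^{k/2}e^{-\sqrt m\log m}.$$
This bound does not depend on $n$ and tends to zero. Thus (A.1) holds for $m\ge C$. The claim follows because $\varepsilon\ge e^{-\delta_m}\Phi(s_n)$. □

*Proof of Theorem 3.1(b).* Let $s,t,r$ be as in section 3, and put $\eta=m^{-1/2}$.

*Number of runs.* Since $t\ge(1+\lambda^2)^{-1/2}$, a star has at most $Cm^{11/2}s^{-4}$ runs. If $s=1$, this is at most $m^6\le n$ for $m\ge C$. If $s<1$, Lemma 2.2 bounds the total by
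$$Cm^8s^{-(m+4)}=Cn/m\le n.$$

*Coverage.* By (3.1), the bias of $\hat T(z)$ is at most $\eta r/2$. By (2.3), we therefore have $\theta\in S$ as soon as
$$\|\hat D(z)-E\hat D(z)\|\le\tfrac12a\eta\,(r+\|z-\theta\|)\quad\text{for every node }z. \tag{A.2}$$
Group the nodes by the smallest $j\ge0$ with $\|z-\theta\|\le2^jr$. Since the nodes are $(r/m)$-separated, group $j$ has at most $(1+2^{j+1}m)^m$ members. In this group the right side of (A.2) is at least $a\eta2^jr/4$.

Each coordinate of $\hat D(z)$ has variance at most $\sigma^2r^2m^{-5/2}/2$. Using $P(\chi_m^2>x)\le2^{m/2}e^{-x/4}$, we find that (A.2) fails with probability at most
$$\sum_{j\ge0}(1+2^{j+1}m)^m\,2^{m/2}\exp(-c\,4^jm^{3/2}).$$
This is at most $\alpha$ for $m\ge C$, whatever the value of $n$.

*Radius.* Suppose that $S$ is nonempty, and let $v=\hat\theta$, $\rho$ and $X$ be as in Lemma 2.3. Since $X\in B$, we have $\rho^2+\|v\|^2\le1$. If $\|v\|>t$, this gives $\rho^2<1-t^2=\Phi(s)^2$.

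Otherwise some node $z$ has $\|z-v\|\le r$. By Lemma 2.3, (3.2) and Minkowski's inequality, with expectations taken over $X$ only,
$$\rho\le\big(E\|\hat T(z)-X\|^2\big)^{1/2}\le(q+\eta)\sqrt{\rho^2+r^2}+\eta r\le(q+2\eta)\sqrt{\rho^2+r^2}.$$
For $m\ge C$ it follows that $\rho\le(1+C\eta)\lambda r$. Finally,
$$\lambda r=(1+2/m)\Phi(s)\qquad\text{and}\qquad\Phi(s)\le m^{9/(m+4)}\Phi(s_n).$$
In both cases $\rho\le(1+C\delta_m)\Phi(s_n)$. □

*Proof of Corollary 3.1.* For (a), use one star at the origin with $\ell=(\varepsilon-q)/\sqrt m$. The bias of $\hat T(0)$ is at most $(\varepsilon-q)/2$. Take $N$ to be a sufficiently large multiple of $m^2$. By (3.1) and Markov's inequality, the random part of $\hat T(0)$ then has norm at most $(\varepsilon-q)/2$ with probability at least $1-\alpha$. By (2.3), $\|T(0)-\theta\|\le q$, and (a) follows.

For (b), the solution of $\Phi(s)=\varepsilon$ is $s^*=\varepsilon/(\lambda\sqrt{1-\varepsilon^2})<1$. Fix $s_-$ and $s_+$ with $0<s_-<s^*<s_+<1$. For large $m$, Theorem 3.1 gives $\rho_n(B)>\varepsilon$ for all $n\le s_+^{-(m+4)}$, and $\rho_n(B)<\varepsilon$ for all $n\ge s_-^{-(m+4)}$. Let $s_\pm\to s^*$. □

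### A.3 Proof of Theorem 3.2

For (a), apply Lemma A.3 with $r=e^{-\delta_m}h_n$, the corresponding $\varepsilon=\lambda r/\sqrt{1+2\kappa/m}$, and $V=\{v:v+\varepsilon B\subset\Theta\}$. For large $n$ we have $\operatorname{vol}V\ge\operatorname{vol}\Theta/2$. The left side of (A.1) is then at most $2(2m)^{k/2}e^{-\sqrt m\log m}$, which is small enough for $m\ge C$.

For (b), we first bound the random part $W=\nabla\hat g-E\nabla\hat g$. The normalizing constant of $K$ is
$$\frac{(m+2)(m+4)(m+6)}{48\operatorname{vol}B}.$$
Hence $\|\nabla K\|$ and the operator norm of $\nabla^2K$ are at most $Cm^3/\operatorname{vol}B$. By (M4) and the Cauchy–Schwarz inequality, every square integrable $\phi$ satisfies
$$\operatorname{Var}\Big(\sum_iZ_i\int_{A_i}\phi\Big)\le\frac{4\operatorname{vol}\Theta}n\int\phi^2.$$
So the Gaussian process $\langle e,W(x)\rangle$, indexed by $e\in B$ and $x\in\mathbb R^m$, has standard deviation at most
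$$\tau=Cm^3\Big(\frac{\operatorname{vol}\Theta}{nh^{m+2}\operatorname{vol}B}\Big)^{1/2}=\frac{Ch}m.$$
Its increments have standard deviation at most $\tau(\|e-e'\|+\|x-x'\|/h)$.

We apply Dudley's entropy bound and Gaussian concentration (Boucheron et al., 2013). On any ball of radius $h$, they show that $\sup\|W\|$ exceeds $\tau(C\sqrt m+y)$ with probability at most $e^{-y^2/2}$. The ball of radius $2^jh$ about $\theta$ is covered by $(3\cdot2^j)^m$ such balls. Take $y=C\sqrt{m(j+1)}$ and sum over $j\ge0$. With probability at least $1-\alpha$,
$$\|W(x)\|\le Cm^{-1/2}(h+\|x-\theta\|)\quad\text{for all }x. \tag{A.3}$$

We turn to the mean. Let $U$ have density $K$, and let $x\in\Theta$. For large $n$ we have $x+hB\subset\mathcal X$, and all cells have diameter at most $h$. Since $\|\nabla g(y)\|\le L\|y-\theta\|$,
$$\|E\nabla\hat g(x)-E\nabla g(x+hU)\|\le L(\|x-\theta\|+2h)\,\max_i\operatorname{diam}A_i\int\|\nabla K_h\|.$$
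Because $n^{-1/m}/h\to0$, this is at most $m^{-1/2}(h+\|x-\theta\|)$ for large $n$, uniformly in $g$ and $x$. Moreover $EU=0$ and $\|U\|\le1$, so (2.2) gives
$$\|E\nabla g(x+hU)+a(x-\theta)\|\le b\sqrt{\|x-\theta\|^2+h^2}.$$

Put $d=\|\tilde\theta-\theta\|$. Since $\tilde\theta$ maximizes $\hat g$ over the convex set $\Theta$, on the event (A.3) we have
$$0\ge\langle\nabla\hat g(\tilde\theta),\theta-\tilde\theta\rangle\ge ad^2-(b+Cm^{-1/2})\,d\sqrt{d^2+h^2}.$$
Thus $d\le(q+Cm^{-1/2})\sqrt{d^2+h^2}$. For $m\ge C$ this gives $d\le(1+Cm^{-1/2})\lambda h\le(1+C\delta_m)\lambda h_n$. □

### A.4 Proof of Theorem 4.1

In this subsection, constants may also depend on $p$ and $M$.

*Part (a).* Let $\ell=m^{-p-1}$. Take $\lceil m\ell^{-2p-2}\rceil$ runs at each point $\ell\nu$, where $\nu$ is a multiindex with $|\nu|\le p$. There are at most $(m+1)^p$ such points, and they lie in $B$ for large $m$. With probability tending to one, all the averaged errors are at most $\ell^{p+1}$ in absolute value.

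Newton's formula for a polynomial $Q$ of degree at most $p$ reads
$$Q(x)=\sum_{|\nu|\le p}\partial_\ell^\nu Q(0)\prod_{j=1}^m\binom{x_j/\ell}{\nu_j},$$
where $\partial_\ell^\nu$ is the undivided forward difference with step $\ell$. The design thus determines $Q$. It has as many distinct points as $Q$ has coefficients, so the least squares polynomial $\hat P$ interpolates the mean responses.

Take $Q=\hat P-P$. By Taylor's theorem, $|Q|\le C\ell^{p+1}$ at the design points on the event above. Newton's formula then gives
$$\sup_B|\hat P-P|\le Cm^p\ell^{-p}\ell^{p+1}=C/m.$$
Let $\theta_P$ maximize $P$ over $B$. By strong concavity, $\frac\mu2\|\hat\theta_P-\theta_P\|^2\le C/m$.

The first order conditions for $\theta$ and $\theta_P$ give
$$\mu\|\theta-\theta_P\|^2\le\langle\nabla P(\theta_P)-\nabla P(\theta),\theta-\theta_P\rangle\le\langle\nabla g(\theta)-\nabla P(\theta),\theta-\theta_P\rangle\le\frac M{p!}\|\theta-\theta_P\|.$$
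The triangle inequality completes the proof of (a).

*Part (b).* Choose $\varepsilon'>0$ with $\varepsilon<\varepsilon'<M/(p!\,\mu)$. Put $M'=p!\,\mu\varepsilon'<M$ and $t=\sqrt{1-\varepsilon'^2}$. Identify the plane with $\mathbb C$, and let $\zeta_*=t+i\varepsilon'$, which has modulus one. The function
$$H(\zeta)=\frac{\operatorname{Re}(-i\,\zeta_*^{-p}\zeta^{p+1})}{(p+1)!}$$
has gradient $(0,1/p!)$ at $\zeta_*$. For $0\le j\le p+1$, its derivative of order $p+1-j$ has operator norm at most $|\zeta|^j/j!$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $R\ge1$ let
$$H_R(\zeta)=\chi\big(R^{-1}\log(1/|\zeta|)\big)\,H(\zeta).$$
For $j\ge1$, the derivative of order $j$ of the first factor is $O(R^{-1}|\zeta|^{-j})$. By Leibniz's rule, the derivative of $H_R$ of order $p+1$ has norm at most $1+C/R$. Fix $R$ with $M'(1+C/R)\le M$. Note that $H_R=H$ near $\zeta_*$, and that $H_R(\zeta)=0$ for $|\zeta|\le e^{-2R}$.

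For orthonormal $w_0,\dots,w_k$ and $1\le j\le k$, define
$$g_0(x)=-\frac\mu2\|x-tw_0\|^2,\qquad g_j(x)=g_0(x)+M'H_R\big(\langle x,w_0\rangle+i\langle x,w_j\rangle\big).$$
The Taylor polynomial of $g_j$ at the origin is $g_0$, so $g_j\in\mathcal H_p$. Its gradient vanishes at $\theta_j=tw_0+\varepsilon'w_j\in B$, which is therefore its maximizer.

Choose the frame $w_0,\dots,w_k$ uniformly at random. For $x\in B$, the spherical cap bound gives
$$P\big(|\langle x,w_j\rangle|>e^{-2R}/2\big)\le2\exp(-me^{-4R}/8).$$
Put $c_\varepsilon=e^{-4R}/16$, and let $k$ be fixed and $n\le e^{c_\varepsilon m}$. Then all the $g_j$ agree with $g_0$ on the design, except with probability at most $2(k+1)e^{-c_\varepsilon m}$. By averaging, the same bound holds for some fixed frame.

For that frame, the laws of the data under $g_j$ and $g_0$ are within total variation distance $o(1)$, for any $\sigma\ge0$. By Lemma A.2, an estimator with coverage $1-\alpha$ needs a radius $\rho$ with
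$$\rho^2\ge\varepsilon'^2\Big(1-\frac2{(1-\alpha)k}\Big).$$
For large $k$ this excludes the radius $\varepsilon$. □

### A.5 Proof of Theorem 4.2

Dividing the responses by $L$, we may assume that $L=1$. Let $\omega=2s/(s+\sqrt{s^2+8})$. Then $0<\omega\le1/2$ and
$$2\omega^2=s^2(1-\omega). \tag{A.4}$$
We must show that $\Delta_n\to\omega^2/2$.

*Upper bound.* Fix $\eta>0$ with $1/\eta$ an integer, and let $s_1=\min(1,s+\eta)$. For each $t=\eta,2\eta,\dots,1$, use Lemma 2.2 to cover $tB$ by balls of radius $s_1t$ with centers in $tB$. Take all the centers as nodes. Every $v\in B$ then has a node $z\in B$ with
$$\|z-v\|\le s\|v\|+2\eta. \tag{A.5}$$

At each node place a star with $\ell=\eta/\sqrt m$ and $N=\lceil C'm^2\rceil$, where $C'$ may depend on $\eta$ and $s$. For large $C'$, (3.1) and a union bound show that all the gradients are estimated to within $\eta$, with probability at least $1-\alpha$. The number of runs is $O(m^{11/2}s_1^{-m})$, which is at most $n$ for large $m$.

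Let $\mathcal F$ be the set of convex $f$ with 1-Lipschitz gradient that attain the minimum value $0$ at some $\theta_f\in B$ and satisfy $\|\nabla f(z)+\hat D(z)\|\le\eta$ at every node. On the event just described, $g(\theta)-g\in\mathcal F$. Let $\hat x$ minimize $\sup_{f\in\mathcal F}f$ over $B$. By the minimax theorem, it suffices to prove that
$$\min_{x\in B}Ef(x)\le\omega^2/2+C\eta \tag{A.6}$$
for every random element $f$ of $\mathcal F$ that takes finitely many values. In the rest of this step, $E$ refers to this $f$.

Let $x$ attain the minimum in (A.6). Put
$$v=E\theta_f,\qquad \varepsilon^2=E\|\theta_f-v\|^2\le1-\|v\|^2,$$
and choose $z$ as in (A.5). Write
$$w=\nabla f(x),\qquad \bar w=Ew,\qquad G^2=E\|w-\bar w\|^2,\qquad \gamma=\nabla f(z),\qquad \bar\gamma=E\gamma.$$
Then $\|w\|\le2$ and $\|\gamma-\bar\gamma\|\le2\eta$. By the choice of $x$, we have $\langle\bar w,x-y\rangle\le0$ for all $y\in B$.

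Inequality (2.5) for the pair $(x,\theta_f)$ gives $f(x)\le\langle w,x-\theta_f\rangle-\frac12\|w\|^2$. Hence
$$Ef(x)\le G\varepsilon-G^2/2. \tag{A.7}$$
Adding (2.5) for the pairs $(x,z)$ and $(z,\theta_f)$ gives
$$f(x)\le\langle w,x-z\rangle+\langle\gamma,z-\theta_f+w\rangle-\|\gamma\|^2-\tfrac12\|w\|^2.$$
Replace $\gamma$ by $\bar\gamma$ at a cost $C\eta$, take expectations, and use $\langle\bar\gamma,y\rangle-\|\bar\gamma\|^2\le\|y\|^2/4$ with $y=z-v+\bar w$. This yields
$$Ef(x)\le\frac{\|z-v\|^2}4+\Big\langle\bar w,\ x-\frac{z+v}2\Big\rangle-\frac{G^2}2+C\eta\le\frac{s^2(1-\varepsilon^2)}4-\frac{G^2}2+C\eta. \tag{A.8}$$

Combine (A.7) and (A.8) with weights $\omega$ and $1-\omega$. By (A.4),
$$Ef(x)\le\omega G\varepsilon-\frac{G^2}2+\frac{\omega^2(1-\varepsilon^2)}2+C\eta\le\frac{\omega^2}2+C\eta.$$
This proves (A.6). Letting $\eta\to0$ gives $\limsup\Delta_n\le\omega^2/2$.

*Lower bound.* Since $\omega$ is continuous in $s$, we may replace $s$ by any smaller positive number. We then have $ns^{m-k}\to0$ for each fixed $k$. Put
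$$\varepsilon^2=\frac\omega{2-\omega},\qquad t=\sqrt{1-\varepsilon^2},\qquad r=st,\qquad G=\omega\varepsilon,\qquad \Delta=\frac{\omega^2}2.$$
By (A.4),
$$\Delta+G^2/2=G\varepsilon=r^2/4,\qquad \Delta\ge G^2/2. \tag{A.9}$$

Write $x=(u,\xi)$ as in A.1, and let $u^-$ have coordinates $\min(u_j,0)$. Let $\psi(y)=y^2/2$ for $0\le y\le r/2$, and $\psi(y)=ry/2-r^2/8$ for $y\ge r/2$. The function
$$f_0(x)=\psi(\|\xi\|)+\tfrac12\|u^-\|^2$$
is convex and has a 1-Lipschitz gradient $D$. For $\|\xi\|\ge r$, direct calculation gives
$$f_0(x)-\langle D(x),x\rangle+\tfrac12\|D(x)\|^2=0,\qquad f_0(x)-\tfrac12\|D(x)\|^2\ge r^2/4. \tag{A.10}$$

Fix $j\le k$, and prescribe the values and gradients of $f_0$ on $\{\|\xi\|\ge r\}$. Add the value $0$ and gradient $0$ at $\varepsilon e_j$, and the value $\Delta$ and gradient $-Ge_j$ at the origin. By (A.10), the six new cases of (2.5) follow from the conditions in the table, where $x$ is any point with $\|\xi\|\ge r$.

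| Ordered pair in (2.5) | Sufficient condition |
|---|---|
| $(x,\ \varepsilon e_j)$ | $0\ge\varepsilon u_j^-$ |
| $(\varepsilon e_j,\ x)$ | $r^2/4\ge0$ |
| $(x,\ 0)$ | $\Delta\ge Gu_j^-+G^2/2$ |
| $(0,\ x)$ | $r^2/4\ge\Delta+G^2/2-G(u_j-u_j^-)$ |
| $(0,\ \varepsilon e_j)$ | $0\ge\Delta-G\varepsilon+G^2/2$ |
| $(\varepsilon e_j,\ 0)$ | $\Delta\ge G^2/2$ |

All six hold by (A.9). Lemma 2.1(b) gives an extension $f_j$ with minimum value $0$ at $\varepsilon e_j$. By convexity, $f_j(u,\xi)\ge\Delta-Gu_j$ everywhere.

Now fix any design. Let $v=(0,\xi_0)$, with $\xi_0$ uniform in the ball of radius $t$ in $\mathbb R^{m-k}$. The expected number of design points with $\|\xi-\xi_0\|<r$ is at most $ns^{m-k}$. Fix a $v$ for which this bound holds.

The surfaces $-f_j(\cdot-v)$, $1\le j\le k$, satisfy (M3), because $\|v+\varepsilon e_j\|^2\le t^2+\varepsilon^2=1$. Their laws $P_j$ are within total variation distance $ns^{m-k}=o(1)$ of the law $P_0$ under $-f_0(\cdot-v)$.

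Let $\eta>0$, and suppose that some $\hat x\in B$ loses at most $\Delta-G\eta$ with probability at least $1-\alpha$ under each $P_j$. Then $P_0(\hat x_j\ge\eta)\ge1-\alpha-o(1)$ for every $j\le k$. A point of $B$ has at most $\eta^{-2}$ coordinates that are at least $\eta$, so
$$k\,(1-\alpha-o(1))\le\eta^{-2}.$$
This is impossible if $k$ is large. Hence $\liminf\Delta_n\ge\Delta-G\eta$ for every $\eta>0$. □
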